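\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tool}{\textsc{ZonoGpt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\concat}{concat}

\title{Fused Attention Soundness: A Short Proof Without Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifying a transformer requires a sound enclosure of each attention block.
The \tool{} domain of Duong, Le, and Nguyen obtains one by linearizing the block and bounding the error.
However, its soundness proof needs two separate second-order Taylor analyses, one for softmax and one for LayerNorm.
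In this work, we remove both.
The softmax error is exactly the Jacobian at the center applied to $\exp(w)-1-w$, where $w$ is the change in log-probabilities.
The LayerNorm error follows from the product rule that already handles the two matrix products of attention.
These observations prove the fused attention soundness theorem in full, including the validity of its published error radii.
They also give radii that are never larger, with an optimal constant for softmax.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Transformer verifiers prove robustness by enclosing all outputs that a set of inputs can produce~\citep{shi,bonaert}.
\tool{}~\citep{zonogpt} takes this approach to GPT-2 Medium.
Its main theorem, \emph{fused attention soundness}~\citep[Theorem~2]{zonogpt}, states that an explicit zonotope contains the image of an attention residual block.

The proof in~\citep{zonogpt}, which is the only one we know, has two parts.
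A short algebraic part turns error radii for the attention weights and values into an output zonotope.
A longer analytic part shows that the computed radii are valid~\citep[\S A.1 and \S A.4]{zonogpt}.
For softmax, it differentiates twice along a segment, bounds a variance expression and the moving probabilities on that segment, and integrates.
For LayerNorm, it derives the Jacobian, isolates two scalar errors, and applies Taylor's theorem and the mean value theorem to $a^{-1/2}$.

In this paper, we replace the analytic part by exact identities between two points, the center and the perturbed input.
No intermediate point and no second derivative appears.

\noindent\textbf{Contributions.}
We give:
(i) a closed form for the softmax error, from which the optimal constant can be read off (\S\ref{sec:softmax});
(ii) a LayerNorm error bound that needs no formula for any derivative of LayerNorm (\S\ref{sec:layernorm});
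(iii) a self-contained proof of Theorems~1--3 of~\citep{zonogpt}, both for the published radii and for smaller ones (\S\ref{sec:attention}, \S\ref{sec:radii}).

The transform and the short algebraic part are due to~\citep{zonogpt}.
We reprove that part in condensed form and claim no new idea in it.
Our statements concern exact arithmetic, and our proof, unlike theirs, has not been mechanized.

\section{Background}
\label{sec:background}

\noindent\textbf{Structured Zonotopes.}
An input $x\in\R^{S\times d}$ consists of tokens $x_1,\dots,x_S\in\R^d$.
Absolute values, inequalities, and scalar functions act entrywise.
Following~\citep{zonogpt}, let $\mathcal Z(c,G,L,b)$ be the set of points
\begin{equation}
 x=c+\sum_j\epsilon_jG_j+\sum_{s,k}\epsilon_{s,k}\emb_s(L_{s,k})+\eta,
 \qquad |\epsilon_j|\le1,\quad|\epsilon_{s,k}|\le1,\quad|\eta|\le b,
 \label{eq:zono}
\end{equation}
where $\emb_s$ places a vector at token $s$ and zeros elsewhere.
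The $G_j$ are the shared generators and the $L_{s,k}$ are the local ones.
Throughout, the input set is $Z=\mathcal Z(c,G,L,0)$, and $(H_k)$ lists all the $G_j$ and all the embedded local generators.

\noindent\textbf{Attention Residual.}
On $\R^d$ we use the normalized inner product $\langle u,v\rangle=u^\top v/d$ and its norm $\|\cdot\|$.
With $\Pi=I-\one\one^\top/d$ and $\tau>0$, LayerNorm is
\[
 N(x)_i=\gamma\odot\frac{\Pi x_i}{\sqrt{\tau+\|\Pi x_i\|^2}}+\beta .
\]
In each head, $Q,K,V\in\R^{S\times d_h}$ are tokenwise affine functions of $N$, with weight matrices $W_Q,W_K,W_V$.
The block computes
\[
 U=QK^\top/\sqrt{d_h},\qquad P=\softmax(U),\qquad A(x)=x+W_o\concat(PV)+b_o .
\]
Here softmax acts on rows, $\concat$ joins the heads, and $W_o$ acts on each token.
We write $W_o^{(h)}$ for the columns of $W_o$ that belong to head $h$, and we index $P$ by query $i$, head $h$, and key $j$.
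A fixed causal mask is allowed.
In that case a row means its unmasked entries, and masked entries of $P$ and of its radii are zero.

\noindent\textbf{Linearization Errors.}
Fix $x\in Z$.
For a differentiable function $X$ of the input, with Jacobian $J_X$, put
\[
 \delta X=X(x)-X(c),\qquad \dot X=J_X(c)(x-c),\qquad e_X=\delta X-\dot X .
\]
In formulas for errors and radii, a bare $X$ means $X(c)$.
The error $e_X$ is linear in $X$ and vanishes when $X$ is affine.
For any bilinear product, subtracting the Leibniz rule from $\delta(XY)=\delta X\,Y+X\,\delta Y+\delta X\,\delta Y$ gives the \emph{product rule}
\begin{equation}
 e_{XY}=e_XY+Xe_Y+\delta X\,\delta Y .
 \label{eq:product}
\end{equation}

\begin{definition}[Radii]
A pair $(f_X,R_X)$ gives \emph{radii} for $X$ if $|\dot X|\le f_X$ and $|e_X|\le R_X$ for all $x\in Z$.
We then write $T_X=f_X+R_X$, so that $|\delta X|\le T_X$.
\end{definition}

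\section{Motivating Example}
\label{sec:example}

Take a softmax row with two keys and probabilities $(\theta,1-\theta)$, and change its scores by $(M,-M)$.
The linearization error of the first probability, divided by $\theta$, is
\begin{equation}
 \frac{\exp(2M)}{1-\theta+\theta\exp(2M)}-1-2M(1-\theta)
 \ \xrightarrow[\theta\to0]{}\ \phi(2M),
 \qquad \phi(t):=\exp(t)-1-t .
 \label{eq:example}
\end{equation}
In this limit the normalization disappears, and only the error $\phi$ of a scalar exponential remains.
Lemma~\ref{lem:softmax} reduces every row to this scalar error.
The reason is that normalization shifts all log-probabilities by the same constant, and the softmax Jacobian sends constant vectors to zero.

\section{The Two-Point Approach}
\label{sec:approach}

Theorem~\ref{thm:sound} states soundness for arbitrary radii.
Lemmas~\ref{lem:softmax} and~\ref{lem:layernorm} bound the errors of softmax and LayerNorm.
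Theorem~\ref{thm:radii} combines them into explicit radii, which leaves $\tau>0$ as the only hypothesis.

\subsection{Fused Attention Block Transform}
\label{sec:attention}

Given radii for $P$ and $V$, define
\[
 \bar v_{hj}=W_o^{(h)}V_{hj},\qquad
 D_{s,k}=J_A(c)\emb_s(L_{s,k}),\qquad
 B=|W_o|\concat(PR_V+T_PT_V).
\]
For offsets $a_{ih}\in\R^d$, the transform of~\citep{zonogpt} returns $Z_A=\mathcal Z\bigl(A(c),\{J_A(c)G_j\}_j,L_A,b_A\bigr)$, where
\begin{equation}
 (L_A)_i=\bigl[(D_{i,k})_i\bigr]_k\ \big|\ \bigl[(R_P)_{ihj}(\bar v_{hj}-a_{ih})\bigr]_{h,j},
 \qquad
 (b_A)_i=B_i+\sum_{s\ne i}\sum_k|(D_{s,k})_i| .
 \label{eq:output}
\end{equation}

\begin{theorem}[Fused attention soundness; Theorems~1 and~2 of~\citep{zonogpt}]
\label{thm:sound}
For any radii $(f_P,R_P)$ of $P$ and $(f_V,R_V)$ of $V$, and any offsets $a_{ih}$,
\[
 |e_A|\le|W_o|\concat\bigl(R_P|V|+PR_V+T_PT_V\bigr)\ \text{ on }Z,
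 \qquad\text{and}\qquad A(Z)\subseteq Z_A .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Both claims are read off from \eqref{eq:product} applied to $PV$.
The offsets cancel because the rows of $e_P$ sum to zero.
See \S\ref{app:sound} for the complete argument.
\end{proof}

\subsection{Softmax}
\label{sec:softmax}

The Jacobian of softmax at a point with output $p$ is $\Sigma=\diag(p)-pp^\top$, and $\Sigma\one=0$.
We express the true change of the output through this same matrix.

\begin{lemma}[Exact softmax error]
\label{lem:softmax}
Let $p=\softmax(u)$ and $p'=\softmax(u+v)$, where $|v_j|\le M$ for all $j$.
With $w=\log(p'/p)$,
\begin{equation}
 p'-p-\Sigma v=\Sigma\,\phi(w),\qquad\text{and}\qquad |p'-p-\Sigma v|\le\phi(2M)\,p .
 \label{eq:softmax}
\end{equation}
\end{lemma}
\begin{proof}
We have $w=v-\lambda\one$ with $\lambda=\log\sum_kp_k\exp(v_k)\in[-M,M]$.
Since $p\odot\exp(w)=p'$ sums to one and $\Sigma\one=0$,
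\[
 \Sigma\exp(w)=p'-p,\qquad \Sigma(\one+w)=\Sigma v .
\]
Subtracting gives the identity.
Next, $|w_j|\le2M$, so $\exp(t)\ge1+t$ and $\phi(t)=\sum_{n\ge2}t^n/n!$ give $0\le\phi(w_j)\le\phi(2M)$.
Thus $(\Sigma\,\phi(w))_j=p_j\bigl(\phi(w_j)-\sum_kp_k\phi(w_k)\bigr)$ is $p_j$ times a difference of two numbers in $[0,\phi(2M)]$.
\end{proof}

\subsection{LayerNorm}
\label{sec:layernorm}

Fix a token $i$ and consider the functions $z=\Pi x_i$, $\sigma=\sqrt{\tau+\|z\|^2}$, and $y=z/\sigma$, so that $N_i=\gamma\odot y+\beta$.
They are smooth because $\tau>0$.
They satisfy the bilinear relations
\begin{equation}
 \sigma\cdot\sigma=\tau+\langle z,z\rangle,\qquad \sigma y=z ,
 \label{eq:relations}
\end{equation}
to which the product rule applies.
From their center values and the generators, define
\begin{gather*}
 r=\sum_k|\Pi(H_k)_i|,\qquad
 \ell=\sum_k|\langle z,\Pi(H_k)_i\rangle|,\qquad
 r_a=2\ell+\|r\|^2,\\
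 \mu=\sqrt{\tau+\bigl(\|z\|-\ell/\|z\|\bigr)_+^2},\qquad
 \kappa=\min\Bigl\{\|r\|,\frac{r_a}{2\mu}\Bigr\},
\end{gather*}
where $\mu=\sqrt\tau$ if $z=0$.

\begin{lemma}[LayerNorm radii]
\label{lem:layernorm}
LayerNorm has the radii
\begin{equation}
 f_N=\sum_k|J_N(c)H_k|,\qquad
 (R_N)_i=\frac{|\gamma|}{\sigma}\odot\Bigl(\frac{\|r\|^2}{2\sigma}\,|y|+\kappa\,\frac{r+\kappa|y|}{\mu}\Bigr).
 \label{eq:ln-radii}
\end{equation}
\end{lemma}
\begin{proof}
The triangle inequality gives $|\dot N|\le f_N$, $|\delta z|\le r$, and $|\langle z,\delta z\rangle|\le\ell$.
By Cauchy--Schwarz, $\|z\|\,\|z(x)\|\ge\|z\|^2-\ell$, so $\sigma(x)\ge\mu$ for every $x\in Z$, including $x=c$.
Since $e_z=0$, applying \eqref{eq:product} to \eqref{eq:relations} gives
\begin{equation}
 2\sigma e_\sigma=\|\delta z\|^2-(\delta\sigma)^2,\qquad
 -\sigma e_y=e_\sigma y+\delta\sigma\,\delta y .
 \label{eq:ln-errors}
\end{equation}
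As $\sigma$ is the Euclidean length of $(\sqrt\tau,z/\sqrt d)$, we have $|\delta\sigma|\le\|\delta z\|\le\|r\|$.
Hence $0\le e_\sigma\le\|r\|^2/(2\sigma)$.
Taking differences in \eqref{eq:relations} gives
\[
 \delta\sigma=\frac{2\langle z,\delta z\rangle+\|\delta z\|^2}{\sigma+\sigma(x)},\qquad
 \delta y=\frac{\delta z-y\,\delta\sigma}{\sigma(x)},
\]
so $|\delta\sigma|\le\kappa$ and $|\delta y|\le(r+\kappa|y|)/\mu$.
Insert the bounds on $e_\sigma$, $\delta\sigma$, and $\delta y$ into the second identity of \eqref{eq:ln-errors}, and use $(e_N)_i=\gamma\odot e_y$.
\end{proof}

\subsection{Radius Computation}
\label{sec:radii}

Starting from \eqref{eq:ln-radii}, set $(f_X,R_X)=(|W_X|f_N,|W_X|R_N)$ tokenwise for $X\in\{Q,K,V\}$, and
\begin{equation}
 f_U=\frac{f_Q|K|^\top+|Q|f_K^\top}{\sqrt{d_h}},\qquad
 R_U=\frac{R_Q|K|^\top+|Q|R_K^\top+T_QT_K^\top}{\sqrt{d_h}} .
 \label{eq:score-radii}
\end{equation}
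The last step treats one row at a time, written as a column vector.
Let $p$ be that row of $P(c)$, let $M$ be the largest entry of the same row of $T_U$, and let $\bar\Sigma=\diag(p)+pp^\top$.
Set
\begin{equation}
 f_P=\bar\Sigma f_U,\qquad
 R_P=\min\bigl\{\bar\Sigma R_U+\phi(2M)\,p,\ \max\{p,\one-p\}+f_P\bigr\}.
 \label{eq:prob-radii}
\end{equation}
The \emph{published} arrays of~\citep[\S A.1 and \S A.4]{zonogpt} differ in two places.
They use $2M^2\exp(2M)$ for $\phi(2M)$, and they start from
\begin{equation}
 (R_N^{\rm pub})_i=|\gamma|\odot\Bigl(\frac{\|r\|^2|z|}{2\sigma^3}+\frac{r_a\,r}{2a_{\min}^{3/2}}+\frac{3r_a^2|z|}{8a_{\min}^{5/2}}\Bigr),
 \qquad a_{\min}=\max\bigl\{\tau+(\|z\|^2-2\ell)_+,\ \mu^2\bigr\}.
 \label{eq:published}
\end{equation}

\begin{theorem}[Explicit radii]
\label{thm:radii}
The arrays computed from \eqref{eq:ln-radii} through \eqref{eq:prob-radii} are radii for $N,Q,K,V,U,P$, and they are entrywise at most the published arrays.
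Hence the conclusions of Theorem~\ref{thm:sound} hold with either choice, for all weights, all $\tau>0$, and all $Z=\mathcal Z(c,G,L,0)$.
\end{theorem}
\begin{proof}[Proof sketch]
Apply Lemma~\ref{lem:layernorm}, the product rule, and Lemma~\ref{lem:softmax} in turn, and then compare term by term.
See \S\ref{app:radii} for the complete argument.
\end{proof}

\section{Evaluation}
\label{sec:evaluation}

We compare the two proofs and their bounds analytically.
We ran no verification experiments.

\subsection{RQ1: Proof Simplicity}

Table~\ref{tab:steps} lists the steps in which the proofs differ.
One identity, \eqref{eq:product}, now covers the square root, the division, $QK^\top$, and $PV$.
The only other nonlinearity is the scalar function $\phi$.

\begin{table}[ht]
\centering
\caption{Steps that differ between the two proofs.}
\label{tab:steps}
\small
\begin{tabular}{lp{0.46\linewidth}p{0.29\linewidth}}
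\toprule
\textbf{Operation} & \textbf{Proof in~\citep{zonogpt}} & \textbf{This proof}\\
\midrule
Softmax & Second derivative along a segment; uniform bounds on its variance factor and on the probabilities; integral remainder & Subtract $\Sigma(\one+w)$ from $\Sigma\exp(w)$; bound $\phi$\\[2pt]
LayerNorm & Jacobian formula; two scalar errors; Taylor's theorem and the mean value theorem for $a^{-1/2}$ & Reuse the product rule; triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{RQ2: Bound Tightness}

By \eqref{eq:example}, no smaller function of $M$ can replace $\phi(2M)$ in Lemma~\ref{lem:softmax}.
At $M=1$ it is about $4.39$, against the published $14.78$.
For LayerNorm, $\kappa\le\|r\|$ shows that $R_N$ carries at most one factor of $1/\mu$, whereas \eqref{eq:published} contains $a_{\min}^{-5/2}=\mu^{-5}$.
This matters for wide input sets, where $\mu$ falls to $\sqrt\tau$.
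Smaller radii only shorten the new generators and the interval in \eqref{eq:output}.
For equal offsets, our output zonotope therefore lies inside the published one.

\section{Conclusion}

We proved fused attention soundness, with explicit radii, from a product rule and one softmax identity.
It remains to measure how many more instances the smaller radii certify.

\appendix

\section{Attention Transformations}

\subsection{Explicit Radii}
\label{app:radii}

\begin{proof}[Proof of Theorem~\ref{thm:radii}]
\textbf{Validity.}
Lemma~\ref{lem:layernorm} covers $N$.
For $X\in\{Q,K,V\}$ we have $\dot X=W_X\dot N$ and $e_X=W_Xe_N$, which gives their radii.
The Leibniz rule and \eqref{eq:product}, applied to $QK^\top$, give \eqref{eq:score-radii}.
In each row,
\[
 \dot P=\Sigma\dot U,\qquad e_P=\Sigma e_U+(\delta P-\Sigma\,\delta U).
\]
Now $|\Sigma|\le\bar\Sigma$ and Lemma~\ref{lem:softmax} with $v=\delta U$ give $f_P$ and the first bound in $R_P$.
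The second bound follows from $|e_P|\le|\delta P|+|\dot P|$ and $0\le P(x)\le1$.

\textbf{Comparison.}
If $\|z\|^2>2\ell$, then $(\|z\|-\ell/\|z\|)_+^2=\|z\|^2-2\ell+\ell^2/\|z\|^2$.
Otherwise $(\|z\|^2-2\ell)_+=0$.
In both cases $a_{\min}=\mu^2$.
Substituting $y=z/\sigma$ and $\kappa\le r_a/(2\mu)$ into \eqref{eq:ln-radii}, and then using $\sigma\ge\mu$, we get
\[
 (R_N)_i\le|\gamma|\odot\Bigl(\frac{\|r\|^2|z|}{2\sigma^3}+\frac{r_a\,r}{2\sigma\mu^2}+\frac{r_a^2|z|}{4\sigma^2\mu^3}\Bigr)\le(R_N^{\rm pub})_i .
\]
Also $\phi(2M)\le2M^2\exp(2M)$, by comparing power series with $(n+2)!\ge2\,n!$.
All the formulas after \eqref{eq:ln-radii} are nondecreasing in the incoming radii, so the published arrays dominate ours.
Arrays that dominate radii are themselves radii.
\end{proof}

In particular, $|e_N|\le R_N^{\rm pub}$.
Since $J_N(c)$ acts on each token separately, it maps local generators to local generators.
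Thus $N(Z)\subseteq\mathcal Z\bigl(N(c),J_N(c)G,J_N(c)L,R_N^{\rm pub}\bigr)$, which is Theorem~3 of~\citep{zonogpt}.

\subsection{Fused Attention Soundness}
\label{app:sound}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Take $x\in Z$ with coefficients $\epsilon_j,\epsilon_{s,k}$ as in \eqref{eq:zono}.
The affine part $x+b_o$ has no error, so \eqref{eq:product} gives
\[
 e_A=W_o\concat(e_PV)+E,\qquad E=W_o\concat(Pe_V+\delta P\,\delta V).
\]
As $P\ge0$, we have $|E|\le B$.
Together with $|e_PV|\le R_P|V|$, this proves the first claim.

Each row sum of $P$ is the constant function $1$, whose error vanishes, so $\sum_j(e_P)_{ihj}\,a_{ih}=0$.
Write $e_P=\xi\odot R_P$ with $|\xi|\le1$, taking $\xi=0$ wherever $R_P=0$.
At token $i$, the identity $A(x)=A(c)+\dot A+e_A$ becomes
\begin{align*}
 A(x)_i={}&A(c)_i+\sum_j\epsilon_j\,(J_A(c)G_j)_i\\
 &+\sum_k\epsilon_{i,k}(D_{i,k})_i+\sum_{h,j}\xi_{ihj}(R_P)_{ihj}(\bar v_{hj}-a_{ih})\\
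 &+E_i+\sum_{s\ne i}\sum_k\epsilon_{s,k}(D_{s,k})_i .
\end{align*}
The first line consists of the center and the shared generators of $Z_A$, with coefficients that do not depend on $i$.
The second combines the columns of $(L_A)_i$ with coefficients in $[-1,1]$.
The third has absolute value at most $(b_A)_i$.
Hence $A(x)\in Z_A$, and every retained generator keeps its input coefficient.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Transformer verification.}
Shi et al.~\citep{shi} propagate linear bounds through attention, and Wei et al.~\citep{wei} give convex bounds for softmax.
Bonaert et al.~\citep{bonaert} use zonotopes and exploit the fact that softmax outputs sum to one.
Zhang et al.~\citep{zhang} combine polynomial zonotopes with a Jacobian linearization across layers.
The closest work is \tool{}~\citep{zonogpt}.
From it we take the domain, the output zonotope, the zero-sum argument, the quantities $r,\ell,r_a,\mu$, and the propagation formulas of \S\ref{sec:radii} other than the term $\phi(2M)$.

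\paragraph{Error identities.}
Propagating errors through arithmetic operations by rules such as \eqref{eq:product} is classical in interval slopes~\citep{slopes} and Taylor models~\citep{taylormodels}.
Ataei~\citep{ataei2} describes LayerNorm by the relations \eqref{eq:relations} in order to build moment relaxations.
The elementary relation $p'-p=\Sigma(p'/p)$ can also be read from the value-weighted sandwich identity of~\citep{ataei1}, which controls the slack of a conic relaxation.
The function $\phi$ appears in Bach's Taylor bounds for the logistic loss~\citep{bach}, where it comes from integrating a differential inequality.

\paragraph{Our approach.}
We use these elementary relations to compute the linearization errors exactly, in \eqref{eq:softmax} and \eqref{eq:ln-errors}.
This removes both Taylor analyses from the soundness proof and tightens its radii.
None of the cited results is assumed in our proofs.

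\end{document}
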